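# Separation–Coverage Trade-offs for Orbit Representatives under (Partial) Group Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to prove that symmetry improves generalization is to restrict the learning problem to a set of orbit representatives. Petrache and Trivedi assume that the copies of this set lie apart, with $\mathsf d_G(g,g')\le L\,\mathsf{dist}(g\mathcal Z^0,g'\mathcal Z^0)$, and their bound pays a factor $(2L)^d$. We determine how small $L$ can be for Gaussian data when the copies may miss a fraction $\eta$ of the distribution. For every finite set of orthogonal transformations, $L\log\frac1{1-\eta}$ is at least $\sqrt{2/\pi}$ times the mean distance between two transformations. The constant is sharp and the dimension does not appear. For every finite group and every word metric, we characterize the optimal $L$ up to a universal factor. It has order $\mathsf{diam}(G)/\eta$ for signals on a group of bounded doubling dimension, and $m/\eta$ for $(\mathbb Z/2\mathbb Z)^m$. For permutations of $m$ points in $\mathbb R^k$ it has order $m^2/\eta$ or $m^{1+1/k}/\eta$, according as the generators are adjacent or arbitrary transpositions. The lower bounds come from an estimate on the jumps of an optimal transport map, which also gives a dimension-free concentration inequality for partially defined Lipschitz maps into arbitrary finite metric spaces.

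## 1 Introduction

A familiar picture explains why symmetric models need fewer samples. The data space consists of copies of one piece, a model that respects the symmetry has to be learned on that piece only, and so each sample counts once for every copy. To turn this picture into a covering estimate, one asks that the copies be far enough apart that a small ball meets only one of them.

Petrache and Trivedi [1] give a very general form of this argument. They allow any set $S$ of transformations, not necessarily a group, with a metric $\mathsf d_G$; for finite groups they single out the word metric. They assume that a set $\mathcal Z^0$ of orbit representatives satisfies
$$
\mathsf d_G(g,g')\le L\,\mathsf{dist}(g\mathcal Z^0,g'\mathcal Z^0)\qquad\text{for all }g,g'\in S. \tag{1.1}
$$
In their generalization bound [1, Cor. 4.3, Thm. 4.4], the sample size is then multiplied by $|S|/(2L)^d$, where $d$ is the dimension of the data. The representatives can be chosen freely, so the strength of the result depends on the least achievable $L$. That value is not determined in [1].

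If $S$ is finite and has at least two elements, (1.1) forces $S\mathcal Z^0$ to be disconnected. For data with connected support, one must therefore give up a fraction $\eta$ of the distribution, at a cost of $O(\eta)$ in any bounded loss. We find the trade-off between $L$ and $\eta$. Our contributions are the following.

- We prove a lower bound on $L$ for every finite set of transformations and every metric, with the optimal constant (Theorem 4.3). It holds for Gaussian data and for Lipschitz images of Gaussian data.
- For every finite orthogonal group, we show that the optimal $L$ is within a universal factor of $P^*/\eta$, where $P^*$ is a least weighted interface area (Theorem 4.4).
- We evaluate $P^*$ for groups of bounded doubling dimension, which are the focus of [1], and for the two families that [1, Sec. 7] leaves open, $S_m$ and $(\mathbb Z/2\mathbb Z)^m$.

| Group and action | Generators | Order of the optimal $L$, for $\eta\le\frac12$ |
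|---|---|---|
| Bounded doubling dimension, on $\mathbb R^G$ | any giving that dimension | $\mathsf{diam}(G)/\eta$ |
| $(\mathbb Z/2\mathbb Z)^m$ on $\mathbb R^m$ | single sign changes | $m/\eta$ |
| $S_m$ on $(\mathbb R^k)^m$ | adjacent transpositions | $m^2/\eta$ |
| $S_m$ on $(\mathbb R^k)^m$, $k$ fixed | all transpositions, or insertions | $m^{1+1/k}/\eta$ |

One consequence is that, for Gaussian data and $\eta\le1/6$, no choice of a finite set of orthogonal maps, word metric and representatives makes the multiplier $|S|/(2L)^d$ exceed $1$ (Corollary 6.1).

## 2 Related Work

Sokolić et al. [2] used separated copies of a base space to bound the generalization error of invariant classifiers. They ask for one fixed gap between any two copies. The requirement that the gap grow with the distance in the group is particular to [1]. Other reductions to representatives or quotients appear in [3, 4, 5]. Tahmasebi and Jegelka [6] obtain gains from invariance on manifolds without a separation hypothesis.

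A choice of representatives is also called a canonicalization. Dym, Lawrence and Siegel [7] showed that continuous canonicalizations often do not exist. Such topological obstructions give no quantitative bound once part of the data may be discarded. More recently, Sverdlov et al. [8] compared the covering numbers of different canonicalizations, and Sanchez et al. [9] proved that a lexicographic one is locally Lipschitz almost everywhere. We know of no earlier determination of the constant in (1.1).

Classical tools fall short by polynomial factors. For $(\mathbb Z/2\mathbb Z)^m$ and fixed $\eta$, Gaussian isoperimetry gives only $L\gtrsim\sqrt m$. Nor can one assume that the obvious fundamental domain is nearly optimal. The spherical cubes of Kindler et al. [10] tile $\mathbb R^m$ with surface area $O(\sqrt m)$, against $2m$ for the cube; see also [11].

Several of our tools are borrowed. The main computation follows Cordero-Erausquin's proof [12] of Talagrand's transport inequality [13]. That proof discards the singular part of a Hessian because it is nonnegative, and this is the term we use. Rotating a pair of Gaussian vectors is the method of Maurey and Pisier [14]. Our general upper bound is a Lusin–Lipschitz approximation, of the kind developed for Sobolev functions on Gaussian space in [15, 16]. Alignment to a template is the max filter of [17]. The construction for permutations draws on dyadic matching [18] and on assignments with small switching cost [19].

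## 3 Preliminaries

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, $\varphi$ is its density, and $\gamma_A$ is $\gamma$ conditioned on $A$. The constants in $\lesssim$ and $\asymp$ are universal unless a subscript shows a dependence.

### 3.1 Separated orbit representatives

**Transformations.** Let $S\subset O(d)$ be finite, with $|S|\ge2$ and a metric $\mathsf d_G$. Its mean distance is
$$
\overline{\mathsf d}(S):=|S|^{-2}\sum_{g,g'\in S}\mathsf d_G(g,g').
$$
When $S=G$ is a group, we take $\mathsf d_G$ to be left-invariant. The main example is a word metric $\mathsf d_G(g,g')=\|g^{-1}g'\|$, where $\|\cdot\|$ is word length in a symmetric generating set. Averaging the triangle inequality gives $\overline{\mathsf d}(G)\ge\frac12\mathsf{diam}(G)$.

**The optimal constant.** For $0<\eta<1$, a compact set $\mathcal Z^0$ is *$(L,\eta)$-admissible* if it satisfies (1.1) and $\gamma(S\mathcal Z^0)\ge1-\eta$. Let $L^*(\eta)$ be the infimum of the $L$ for which such a set exists. The other hypothesis of [1, Cor. 4.3] limits how much each $g$ contracts distances, and holds for isometries whenever $L\ge1$. So the best constant available there, on a data space of mass at least $1-\eta$, is $\max\{1,L^*(\eta)\}$.

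### 3.2 Labellings and their cost

**Labellings.** Let $(V,\rho)$ be a finite metric space. A *labelling* is a Borel map $\kappa:\mathbb R^d\to V$ whose level sets have locally finite perimeter. Its interface $J_\kappa$ is the union of their reduced boundaries. At $\mathcal H^{d-1}$-almost every point of $J_\kappa$ exactly two level sets meet, each with density $\frac12$ [20, Thm. 4.17]. Call their labels $\kappa^+,\kappa^-$, and let $\nu$ be the unit normal pointing into the first. For every function $b$ on $V$,
$$
D(b\circ\kappa)=\big(b(\kappa^+)-b(\kappa^-)\big)\,\nu\;\mathcal H^{d-1}|_{J_\kappa}. \tag{3.1}
$$

**Cost.** We charge each piece of interface its Gaussian area times the distance between the two labels:
$$
\mathsf{Cost}(\kappa):=\int_{J_\kappa}\rho(\kappa^+,\kappa^-)\,\varphi\,d\mathcal H^{d-1}.
$$
For a group $G$, let $P^*$ be the infimum of the cost over labellings $\kappa:\mathbb R^d\to(G,\mathsf d_G)$ that are *equivariant*, meaning that $\kappa(gx)=g\kappa(x)$ for all $g$ and almost all $x$.

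## 4 Separation bounds for general sets of transformations

An admissible set labels only part of the space, and the remainder can be very irregular. Our main tool closes all the gaps at once and pays for the resulting interfaces with the missing mass. All proofs are in the Appendix.

**Proposition 4.1.** *Let $(A_v)_{v\in V}$ be finitely many disjoint nonempty compact subsets of $\mathbb R^d$ whose union $A$ has $\gamma(A)>0$. There is a labelling $\kappa$ such that $\gamma\{\kappa=v\}=\gamma_A(A_v)$ for all $v$, and*
$$
\int_{J_\kappa}\mathsf{dist}(A_{\kappa^+},A_{\kappa^-})\,\varphi\,d\mathcal H^{d-1}\le\log\frac1{\gamma(A)}.
$$
*If $V=G\subset O(d)$ is a group and $A_g=gA_e$, then $\kappa$ is equivariant.*

This yields a concentration inequality in which symmetry plays no role.

**Corollary 4.2.** *Let $A\subset\mathbb R^d$ be Borel with $\gamma(A)>0$, and let $f$ be an $L$-Lipschitz map from $A$ to a finite metric space $(V,\rho)$. If $X,Y\sim\gamma_A$ are independent, then*
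$$
\mathbb E\,\rho\big(f(X),f(Y)\big)\le\sqrt{\pi/2}\;L\,\log\frac1{\gamma(A)}.
$$

When $\gamma(A)\ge\frac12$, two typical points of $A$ are about $\sqrt{2d}$ apart. Their images are nevertheless $O(L)$ apart, whatever the size and geometry of $V$.

**Theorem 4.3.** *For every finite $S\subset O(d)$, every metric on $S$ and every $0<\eta<1$,*
$$
L^*(\eta)\,\log\frac1{1-\eta}\ \ge\ \sqrt{2/\pi}\;\overline{\mathsf d}(S).
$$
*More generally, let $\mathcal D$ be the image of $\gamma$ under a $K$-Lipschitz map into a metric space, and let $S$ be a finite set of homeomorphisms preserving $\mathcal D$. If a compact $\mathcal Z^0$ satisfies (1.1) and $\mathcal D(S\mathcal Z^0)\ge1-\eta$, then the same inequality holds with $KL$ in place of $L^*(\eta)$.*

The second part covers uniform data on a cube, as well as labelled data $(X,y^*(X))$ with $X$ Gaussian and $y^*$ Lipschitz and equivariant. Theorem 5.2 shows that the constant $\sqrt{2/\pi}$ cannot be increased.

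Since $S$ need not be a group, the theorem applies to partial equivariance. Suppose, for example, that $S$ has density $\lambda$ among the sign changes of $\mathbb R^m$, and let $\mu_i$ be the mean of the $i$-th sign over $S$. Subadditivity of entropy and Pinsker's inequality give $\sum_i\mu_i^2\le2\log(1/\lambda)$. In the Hamming metric,
$$
\overline{\mathsf d}(S)=\tfrac12\sum_i(1-\mu_i^2)\ge \tfrac m2-\log\tfrac1\lambda .
$$
So for $\eta\le\frac12$ we still have $L^*(\eta)\gtrsim m/\eta$ when $\lambda$ is as small as $e^{-m/4}$.

### 4.1 A matching upper bound for groups

For groups, the passage from representatives to labellings can be reversed with only a constant loss.

**Theorem 4.4.** *For every finite group $G\subset O(d)$, every left-invariant metric on $G$ and every $0<\eta<1$,*
$$
\frac{P^*}{\log\frac1{1-\eta}}\ \le\ L^*(\eta)\ \le\ \frac{7P^*}{\eta},
\qquad\text{and}\qquad P^*\ge\sqrt{2/\pi}\;\overline{\mathsf d}(G).
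$$
*In particular, $P^*/2\le\eta L^*(\eta)\le7P^*$ for $\eta\le\frac12$.*

Condition (1.1) constrains every pair of copies, while $P^*$ involves only adjacent cells and does not involve $\eta$. The theorem therefore shows that the trade-off has the same shape for all finite groups.

## 5 Optimal separation within and beyond bounded doubling dimension

We begin with signals on a group, the inputs of a group convolutional network. As in [1], $\mathsf{ddim}(G)$ is the least $q$ such that every closed ball is covered by at most $2^q$ closed balls of half the radius.

**Theorem 5.1.** *Let $G$ be a finite group with a word metric, acting on $\mathbb R^G$ by $(gx)(h)=x(g^{-1}h)$. With $q=\mathsf{ddim}(G)$,*
$$
\frac{\mathsf{diam}(G)}{\sqrt{2\pi}}\ \le\ P^*\ \lesssim\ \sqrt{q\log(2q)}\;\mathsf{diam}(G).
$$

For cyclic shifts of an $N\times N$ image, the group in the convolutional example of [1, App. B], this gives $L^*(\eta)\asymp N/\eta$ for $\eta\le\frac12$.

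For reflection groups the answer is exact.

**Theorem 5.2.** *Let $G\subset O(p)$ be a finite reflection group with $R$ reflections, acting diagonally on $(\mathbb R^p)^k$. Give it the word metric of a set of simple reflections. Then, for every $k\ge1$,*
$$
P^*=\lim_{\eta\to0}\eta L^*(\eta)=\sqrt{2/\pi}\;\overline{\mathsf d}(G)=\frac R{\sqrt{2\pi}}.
$$

Here $R=m$ for $(\mathbb Z/2\mathbb Z)^m$, and $R=\binom m2$ for $S_m$ with adjacent transpositions. In the second case the theorem says that sorting points by their first coordinate has the least possible cost.

For other generators of $S_m$, the dimension of the points matters. An *insertion* removes one item from a list and puts it back elsewhere. It is a cycle $(a\ \,a{+}1\,\cdots\,b)$ or the inverse of one.

**Theorem 5.3.** *Let $S_m$, $m\ge2$, permute the points of $(\mathbb R^k)^m$. For the word metric of all transpositions, and also for that of all insertions,*
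$$
P^*\asymp_k m^{1+1/k}.
$$

Both metrics have diameter $m-1$, so here the optimum exceeds the bound of Theorem 4.3 by a factor of order $m^{1/k}$.

## 6 Discussion: Consequences for generalization and approximation

**Generalization.** Let $D$ be the diameter of the data space. The main term of the symmetry-free bound [1, Prop. 4.1] is a power of $D^d/n$. The main term of [1, Thm. 4.4] is a power of $D^d/(\Gamma n)$, where
$$
\Gamma:=|S|/(2L)^d.
$$
In [1], $d$ denotes the doubling dimension of the data space. For a set of positive measure this is at least the Euclidean dimension, so our convention can only enlarge $\Gamma$.

Section 5 determines the best value of $\Gamma^{1/d}$ for $\eta\le\frac12$. It has order $\eta/N$ for image shifts. It has order $\eta/m$ for sign changes, and for permutations generated by transpositions with $k$ fixed. In general we have the following.

**Corollary 6.1.** *Let $S\subset O(d)$ be finite, with $\mathsf d_G(g,g')\ge1$ for $g\ne g'$, as holds for any word metric. Then*
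$$
L^*(\eta)\,\log\frac1{1-\eta}\ \ge\ \frac{|S|^{1/d}}{10}.
$$
*Consequently, if $\eta\le1/6$, then $\Gamma\le1$ for every $(L,\eta)$-admissible set.*

In this setting, then, better representatives cannot turn $\Gamma$ into a gain. This is a limit of hypothesis (1.1) with the word metric. Invariance does improve sample complexity [6], and arguments that work on the quotient do not need (1.1).

**Approximation.** The quantity $P^*$ also governs tasks whose label is a group element, such as a pose or a ranking. Let $G$ carry a word metric. Let $\mathcal Y$ be any metric space containing $(G,\mathsf d_G)$, with an isometric action of $G$ that extends left multiplication. One can think of $\mathcal Y$ as a continuous relaxation of the labels.

**Corollary 6.2.** *Let $y^*:\mathbb R^d\to G$ be Borel and almost everywhere equivariant, and let $\tilde f:\mathbb R^d\to\mathcal Y$ be equivariant and $K$-Lipschitz. Then*
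$$
\gamma\big\{x:\ \mathsf d_{\mathcal Y}(\tilde f(x),y^*(x))\le\tfrac14\big\}\le e^{-P^*/(2K)}.
$$
*Conversely, if $K>8P^*$, there are such $\mathcal Y$, $y^*$ and $\tilde f$ with $\gamma\{\tilde f\ne y^*\}\le8P^*/K$.*

Under squared loss, the approximation error of such models is therefore at least $\frac1{16}(1-e^{-P^*/(2K)})$, even though the model and the data have exactly the same symmetry.

## 7 Concluding Remarks

For finite groups acting on Gaussian data, we have characterized the best separation constant in the generalization bound of [1] up to a universal factor, and computed it for the finite groups discussed there. Three questions remain outside our results.

- (*Continuous groups*) A Lipschitz map into a group of positive dimension can vary without jumping. The absolutely continuous part of the transport map then matters, and Theorem 4.4 does not carry over as stated.
- (*Other distributions*) Theorem 4.3 extends to Lipschitz images of a Gaussian, but our upper bounds are proved only for Gaussian data. Data that already form well-separated clusters can have a much smaller $L$.
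- (*Secondary parameters*) We have not determined the optimal dependence on $q$ in Theorem 5.1, or on $k$ in Theorem 5.3.

## References

[1] M. Petrache and S. Trivedi. Approximation-generalization trade-offs under (approximate) group equivariance. *NeurIPS*, 2023. arXiv:2305.17592.

[2] J. Sokolić, R. Giryes, G. Sapiro and M. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.

[3] A. Sannai, M. Imaizumi and M. Kawano. Improved generalization bounds of group invariant/equivariant deep networks via quotient feature spaces. *UAI*, 2021.

[4] B. Elesedy. Group symmetry in PAC learning. *ICLR Workshop on Geometrical and Topological Representation Learning*, 2022.

[5] Z. Chen, M. Katsoulakis, L. Rey-Bellet and W. Zhu. Sample complexity of probability divergences under group symmetry. arXiv:2302.01915.

[6] B. Tahmasebi and S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868.

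[7] N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[8] Y. Sverdlov, B. Friedman, S. Hordan and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008.

[9] D. Sanchez et al. LexiCan: lexicographic canonicalization of point clouds for machine learning applications. arXiv:2610.15171.

[10] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

[11] M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using symmetric bodies. arXiv:2011.04071.

[12] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

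[15] L. Ambrosio, E. Bruè and D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces. *Adv. Math.*, 2018.

[16] A. Shaposhnikov. A note on Lusin-type approximation of Sobolev functions on Gaussian spaces. *J. Funct. Anal.*, 2021.

[17] J. Cahill, J. Iverson, D. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[18] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

[19] A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022.

[20] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[21] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[22] J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge, 1990.

## A Proofs

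### A.1 Proofs of results from Section 4

We use three standard facts.

**(F1)** The gradient $T$ of a convex function on $\mathbb R^d$ is locally of bounded variation, and $DT$ is a measure with values in the symmetric positive semidefinite matrices. The density $H$ of its absolutely continuous part is the Alexandrov Hessian.

**(F2)** (Federer–Vol'pert [20, Thm. 3.78].) If $T$ is locally of bounded variation, then $\mathcal H^{d-1}$-almost every point is either a point where $T$ has an approximate limit, or a jump point with one-sided approximate limits $T^\pm$. The set $J_T$ of jump points is Lebesgue null, and on it $DT=(T^+-T^-)\otimes\nu\,\mathcal H^{d-1}$.

**(F3)** (Brenier and McCann [21, Thms. 2.12 and 4.8].) Let $A$ be compact with $\gamma(A)>0$. There is an almost everywhere unique gradient $T$ of a convex function on $\mathbb R^d$ that pushes $\gamma$ to $\gamma_A$. Almost everywhere, $T(x)\in A$ and
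$$
\varphi(x)=\gamma(A)^{-1}\varphi(T(x))\det H(x).
$$

#### A.1.1 Proof of Proposition 4.1

**Lemma A.1.** *If $T$ is the gradient of a convex function on $\mathbb R^d$ and is bounded, then*
$$
\int\operatorname{tr}H\,d\gamma+\int_{J_T}|T^+-T^-|\,\varphi\,d\mathcal H^{d-1}\le\int\langle x,T(x)\rangle\,d\gamma .
$$

*Proof.* The measure $\operatorname{tr}DT$ is nonnegative. Test it against $\chi\varphi$, where the smooth cutoffs $\chi$ increase to $1$ and $\|\nabla\chi\|_\infty\to0$. Since $\nabla\varphi=-x\varphi$ and $T$ is bounded, the limit is
$$
\int\varphi\,d(\operatorname{tr}DT)=\int\langle x,T\rangle\,d\gamma.
$$
On $J_T$ the matrix $(T^+-T^-)\otimes\nu$ is symmetric and positive semidefinite, so its trace is $|T^+-T^-|$. Keep this part and the absolutely continuous part of $\operatorname{tr}DT$, and drop the rest. ∎

*Proof of Proposition 4.1.* Take $T$ from (F3). Applying $t\ge1+\log t$ to the eigenvalues of $H$ gives
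$$
\operatorname{tr}H\ \ge\ d+\log\det H\ =\ d+\log\gamma(A)+\tfrac12|T|^2-\tfrac12|x|^2 .
$$
Insert this in Lemma A.1 and use $\int|x|^2d\gamma=d$. We obtain
$$
\int_{J_T}|T^+-T^-|\,\varphi\,d\mathcal H^{d-1}\ \le\ \log\frac1{\gamma(A)}-\frac12\int|T-x|^2d\gamma\ \le\ \log\frac1{\gamma(A)}. \tag{A.1}
$$

Define $\kappa(x)=v$ when $T(x)\in A_v$. Then $\gamma\{\kappa=v\}=\gamma_A(A_v)$. Choose a smooth compactly supported $\chi_v$ equal to $1$ on $A_v$ and to $0$ on the other sets. The indicator of $\{\kappa=v\}$ equals $\chi_v\circ T$ almost everywhere, so it is locally of bounded variation. Thus $\kappa$ is a labelling.

At $\mathcal H^{d-1}$-almost every point of $J_\kappa$, the map $T$ takes values in $A_{\kappa^+}$ on a set of density $\frac12$, and in $A_{\kappa^-}$ on another such set. These two compact sets are disjoint, so $T$ has no approximate limit there. By (F2), almost every such point lies in $J_T$, and one of $T^\pm$ lies in each of the two sets. Hence $|T^+-T^-|\ge\mathsf{dist}(A_{\kappa^+},A_{\kappa^-})$, and (A.1) gives the inequality.

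In the group case $A$ is invariant. The map $x\mapsto g^{-1}T(gx)$ is then also the gradient of a convex function pushing $\gamma$ to $\gamma_A$. By uniqueness it equals $T$ almost everywhere, so $\kappa$ is equivariant. ∎

#### A.1.2 Proof of Corollary 4.2 and Theorem 4.3

Let $X,\xi\sim\gamma$ be independent, and put $X_\theta=X\cos\theta+\xi\sin\theta$. For a labelling $\kappa$, define
$$
M(x,\xi):=\sup_{\theta\in\mathbb Q\cap(0,\pi/2)}\frac{\rho\big(\kappa(x),\kappa(x\cos\theta+\xi\sin\theta)\big)}{\theta}.
$$

**Lemma A.2.** *If $\mathsf{Cost}(\kappa)=P<\infty$, then for every $t>0$,*
$$
\mathbb E\,\rho\big(\kappa(X),\kappa(\xi)\big)\le\sqrt{\pi/2}\,P,
\qquad
\mathbb P\big[M(X,\xi)>t\big]\le\sqrt{2/\pi}\,\frac Pt .
$$

*Proof.* The map $b(v)=\rho(v,\cdot)$ embeds $V$ isometrically in $\ell_\infty^V$. Put $u=b\circ\kappa$. For $0<s<\pi/2$, let $p_s(x,\cdot)$ be the density of $N(x\cos s,\ \sin^2\!s\,I)$, and set $u_s(x)=\int p_s(x,z)u(z)\,dz$. This function is smooth. Since $u$ is bounded and $p_s(x,\cdot)\le C_{x,s}\varphi$, we may integrate by parts using (3.1):
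$$
Du_s(x)\xi=\cos s\int_{J_\kappa}p_s(x,z)\,\big(b(\kappa^+)-b(\kappa^-)\big)\langle\nu,\xi\rangle\,d\mathcal H^{d-1}(z).
$$
Let $h_s(x,\xi)=\|Du_s(x)\xi\|_\infty$. We have $\mathbb E|\langle\nu,\xi\rangle|=\sqrt{2/\pi}$ and $\int p_s(x,z)\,d\gamma(x)=\varphi(z)$. Therefore $\mathbb E\,h_s(X,\xi)\le\sqrt{2/\pi}\,P$.

The flow $R_\tau(X,\xi)=(X_\tau,\frac{d}{d\tau}X_\tau)$ preserves $\gamma\otimes\gamma$, and
$$
\|u_s(X_\theta)-u_s(X)\|_\infty\le\int_0^\theta h_s\big(R_\tau(X,\xi)\big)\,d\tau .
$$
Taking expectations at $\theta=\pi/2$ proves the first bound with $u_s$ in place of $u$. The maximal ergodic inequality
$$
\mathbb P\Big[\sup_{\theta>0}\frac1\theta\int_0^\theta h_s\circ R_\tau\,d\tau>t\Big]\le\frac{\mathbb E h_s}t
$$
proves the second with $u_s$ in place of $u$.

Let $s\to0$ along a sequence for which $u_s\to u$ almost everywhere. Almost surely, convergence holds at $X$, at $\xi$, and at $X_\theta$ for all rational $\theta$. Fatou's lemma gives both bounds for $u$. ∎

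*Proof of Corollary 4.2.* By inner regularity we may assume that $A$ is compact. Apply Proposition 4.1 to the nonempty fibres $A_v=f^{-1}(v)$. Since $\rho(v,w)\le L\,\mathsf{dist}(A_v,A_w)$, the resulting labelling satisfies
$$
\mathsf{Cost}(\kappa)\le L\log\frac1{\gamma(A)}. \tag{A.2}
$$
The law of $\kappa$ under $\gamma$ is the law of $f$ under $\gamma_A$. Now apply the first bound of Lemma A.2. ∎

*Proof of Theorem 4.3.* Let $F$ be the $K$-Lipschitz map, which is the identity in the Gaussian case. On $A=F^{-1}(S\mathcal Z^0)$, set $f(x)=g$ when $F(x)\in g\mathcal Z^0$. By (1.1), $f$ is well defined and $KL$-Lipschitz. The sets $g\mathcal Z^0$ have equal mass, so $f$ is uniform on $S$ under $\gamma_A$. Apply Corollary 4.2. ∎

#### A.1.3 Proof of Theorem 4.4

Given an $(L,\eta)$-admissible set, apply Proposition 4.1 to $A_g=g\mathcal Z^0$. This yields an equivariant labelling satisfying (A.2), so $P^*\le L\log\frac1{1-\eta}$. Every equivariant labelling is uniform on $G$, so Lemma A.2 gives $\overline{\mathsf d}(G)\le\sqrt{\pi/2}\,P^*$.

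For the upper bound, take an equivariant $\kappa$ of finite cost $P$, and put $t=7P/(2\eta)$. Let $E$ be an invariant Borel set of full measure on which equivariance holds at every point. Define
$$
A:=\big\{x\in E:\ \mathbb P_\xi[M(x,\xi)>t]\le\tfrac14\big\}.
$$
For $x\in E$ we have $M(gx,g\xi)=M(x,\xi)$ for almost every $\xi$, so $A$ is invariant. Lemma A.2 and Markov's inequality give $\gamma(A^c)\le4\sqrt{2/\pi}\,P/t<\eta$.

Let $x,y\in A$ with $r=|x-y|>0$. Choose a rational $\theta$ with $\arctan r<\theta<\min\{r,\pi/2\}$. Write
$$
\mu_x=N(x\cos\theta,\ \sin^2\!\theta\,I),\qquad U_x=\{z:\mathsf d_G(\kappa(x),\kappa(z))\le t\theta\},
$$
and define $\mu_y,U_y$ likewise. By the definition of $A$, both $\mu_x(U_x)$ and $\mu_y(U_y)$ are at least $\frac34$. The total variation distance between $\mu_x$ and $\mu_y$ is at most $r\cot\theta/\sqrt{2\pi}<\frac12$. Hence $\mu_x(U_y)>\frac14$, and $U_x$ meets $U_y$. By the triangle inequality,
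$$
\mathsf d_G(\kappa(x),\kappa(y))\le2t\theta\le\frac{7P}\eta\,|x-y| .
$$

The translates of $A\cap\{\kappa=e\}$ are the sets $A\cap\{\kappa=g\}$. So a compact subset of $A\cap\{\kappa=e\}$ carrying nearly all of its measure is $(7P/\eta,\eta)$-admissible. Take the infimum over $\kappa$. ∎

### A.2 Proofs of results from Section 5

#### A.2.1 Proof of Theorem 5.1

The lower bound follows from Theorem 4.4 and $\overline{\mathsf d}(G)\ge\frac12\mathsf{diam}(G)$.

**Reduction to a template.** Suppose that $w\in\mathbb R^G$ satisfies $|gw-w|\ge\|g\|$ for all $g$. Put $\Phi(x)=\max_g\langle x,gw\rangle$, and let $\kappa(x)$ be the maximizing $g$. It is unique almost everywhere and defines an equivariant labelling with polyhedral cells. The convex function $\Phi$ has gradient $T(x)=\kappa(x)w$, and $\langle x,T(x)\rangle=\Phi(x)$. Lemma A.1 gives
$$
P^*\le\int_{J_\kappa}|\kappa^+w-\kappa^-w|\,\varphi\,d\mathcal H^{d-1}\le\mathbb E\max_g\langle X,gw\rangle. \tag{A.3}
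$$

**One scale.** Write $\Delta=\mathsf{diam}(G)$, and let $B_r$ be the closed ball of radius $r$ about $e$. Then $q\ge1$ and $|B_{2r}|\le2^q|B_r|$. For $0<r\le\Delta/4$, let $w_r$ be the unit vector proportional to $h\mapsto e^{-5q\|h\|/r}$. Comparing the shells $B_{2^{j+1}r}\setminus B_{2^jr}$ with $B_{r/2}$ gives
$$
\sum_{h\notin B_r}w_r(h)^2\le\sum_{j\ge0}2^{q(j+2)}e^{-5q(2^{j+1}-1)}\le\sum_{j\ge0}(4e^{-5})^{q(j+1)}<\frac1{16}.
$$
If $\|g\|>2r$, then $B_r$ and $gB_r$ are disjoint. By Cauchy–Schwarz, $\langle w_r,gw_r\rangle\le\frac14+\frac14$, so
$$
|gw_r-w_r|\ge1\qquad\text{whenever }\|g\|>2r. \tag{A.4}
$$

For every $g$ we have $gw_r\ge e^{-5q\|g\|/r}w_r$ pointwise, and hence $|gw_r-w_r|^2\le10q\|g\|/r$. For $\epsilon\le\Delta$, the group is covered by at most $(2\Delta/\epsilon)^q$ balls of radius $\epsilon$. So for $t\le2$, the orbit $Gw_r$ is covered by at most $(20q\Delta/(rt^2))^q$ Euclidean balls of radius $t$. Dudley's entropy bound yields
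$$
\mathbb E\max_g\langle X,gw_r\rangle\lesssim\int_0^2\sqrt{q\log\frac{20q\Delta}{rt^2}}\,dt\lesssim\sqrt{q\log(q\Delta/r)}. \tag{A.5}
$$

**All scales.** Let $r_j=2^{-j-2}\Delta$ for $0\le j\le\log_2\Delta$. Let $W=\bigoplus_j4r_jw_{r_j}$, a vector in a direct sum of copies of $\mathbb R^G$. Each $g\ne e$ satisfies $2r_j<\|g\|\le4r_j$ for some $j$, so (A.4) gives $|gW-W|\ge\|g\|$. For a standard Gaussian $X$ in the direct sum, (A.5) gives
$$
\mathbb E\max_g\langle X,gW\rangle\lesssim\Delta\sum_{j\ge0}2^{-j}\sqrt{q\log(2^{j+2}q)}\lesssim\Delta\sqrt{q\log(2q)}.
$$

The Gram matrix $\Sigma=(\langle gW,hW\rangle)_{g,h}$ commutes with the action of $G$ on $\mathbb R^G$, and so does $\Sigma^{1/2}$. The orbit of $w=\Sigma^{1/2}\mathbf 1_{\{e\}}\in\mathbb R^G$ therefore has Gram matrix $\Sigma$. Both estimates for $W$ depend only on $\Sigma$, so they hold for $w$. Now apply (A.3). ∎

#### A.2.2 Proof of Theorem 5.2

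Let $C$ be the fundamental chamber. The distance $\mathsf d_G(g,g')$ is the number of reflecting hyperplanes separating $gC$ from $g'C$ [22, Ch. 1]. Each hyperplane has half of the chambers on either side, so $\overline{\mathsf d}(G)=R/2$.

Label $x\in(\mathbb R^p)^k$ by the chamber containing its first component $x^{(1)}$. The interface consists of $R$ hyperplanes through the origin. Each has Gaussian area $1/\sqrt{2\pi}$, and the jump across it has size $1$. Together with Theorem 4.4, this proves $P^*=R/\sqrt{2\pi}$ and $\liminf_{\eta\to0}\eta L^*(\eta)\ge P^*$.

For the reverse inequality, let $A$ be the invariant set on which $x^{(1)}$ is at distance at least $1/(2L)$ from every reflecting hyperplane, and within $R/L$ of at most one. Then
$$
\gamma(A^c)\le\frac R{\sqrt{2\pi}\,L}+O_G(L^{-2}).
$$
Let $x,y\in A$. If $|x-y|\ge R/L$, their labels are at distance at most $R\le L|x-y|$. Otherwise, every separating hyperplane is within $R/L$ of $x^{(1)}$, so there is at most one. If there is one, then $|x-y|\ge1/L$. The label is therefore $L$-Lipschitz on $A$.

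For fixed $\epsilon>0$ and small $\eta$, the choice $L=(1+\epsilon)P^*/\eta$ gives $\gamma(A^c)<\eta$. We then obtain an admissible set as in Section A.1.3. ∎

#### A.2.3 Proof of Theorem 5.3

The action is $(gx)_i=x_{g^{-1}(i)}$. We read $\kappa(x)^{-1}(i)$ as the position of the point $x_i$ in a list. Equivariance means that this position does not depend on how the points are indexed. The word metric counts the moves needed to turn one list into the other.

A transposition is a product of at most two insertions. Also, the transposition distance is at most the number of points whose positions differ. So it suffices to prove the lower bound for insertions, and the upper bound with each jump charged by the number of points that change position.

**Lower bound.** Let $\kappa$ be equivariant. Divide $[0,1]^k$ into open cubes $Q$ of side $s=1/\lceil m^{1/k}\rceil$. Each has Gaussian measure at most $1/(2m)$. Let $\Omega_{ij,Q}$ be the open set of configurations in which $x_i,x_j\in Q$ and no other point lies in $\overline Q$. Let $u_{ij}(x)\in\{0,1\}$ indicate that $x_i$ precedes $x_j$ in the list.

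For any $x$, the pairs $\{i,j\}$ with $x\in\bigcup_Q\Omega_{ij,Q}$ are disjoint. An insertion reverses the order of at most one pair in a disjoint family. So (3.1) gives
$$
\mathsf{Cost}(\kappa)\ge\sum_{i<j}\sum_Q\int_{\Omega_{ij,Q}}\varphi\,d|Du_{ij}| .
$$

Fix the other $m-2$ points outside $\overline Q$, an event of probability at least $\frac12$. For almost every such choice, exchanging $x_i$ and $x_j$ turns $u_{ij}$ into $1-u_{ij}$. The slice $\{u_{ij}=1\}$ therefore fills half of the cube $Q\times Q$. By the relative isoperimetric inequality, its perimeter inside that cube is $\gtrsim_k s^{2k-1}$.

The Gaussian density on $[0,1]^{2k}$ is $\gtrsim_k1$, and total variation dominates the integral of the variations of the slices. Each term of the sum is thus $\gtrsim_ks^{2k-1}$, and
$$
\mathsf{Cost}(\kappa)\gtrsim_k m^2s^{-k}s^{2k-1}\asymp_k m^{1+1/k}.
$$

**Merging two lists.** Concatenating two lists is unstable, since one extra item in the first shifts all of the second. We replace concatenation by the following rule. Write $[a]=\{1,\dots,a\}$, and call an input–output pair of a map an *entry*.

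**Lemma A.3.** *There are bijections $\beta_{a,b}:[a]\sqcup[b]\to[a+b]$, for $a,b\ge0$, such that increasing $a$ or $b$ by one adds or removes only $O(\log(a+b+2))$ entries.*

*Proof.* Map the first summand by the identity. It remains to match a red copy of $[b]$ with a blue copy of $\{a+1,\dots,a+b\}$.

Take $J$ with $2^J>a+b$. The residue classes modulo $2^j$, for $0\le j\le J$, form a binary tree. Process it from the leaves to the root, matching a red and a blue element as soon as both are unmatched and lie in the current class.

The two intervals have equal length, so in each class the numbers of red and blue elements differ by at most one. By induction, each class passes at most one unmatched element to its parent, and no class receives two of the same colour. Hence the rule is unambiguous and forms at most one pair in each class. Nothing is left at the root, and increasing $J$ does not change the result.

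To compare two consecutive values of the parameters, use the least $J$ with $2^J>a+b+1$ for both. Increasing $a$ or $b$ by one changes the colours of at most two integers. These lie in at most $2(J+1)$ classes. In every other class the process is unchanged, and so is the pair formed there. ∎

**The labelling.** Let $h=\lceil\log_2m\rceil$. Build a binary tree of boxes of depth $h$ with root $\mathbb R^k$. A box at depth $t$ is cut into two parts of equal Gaussian measure by a wall orthogonal to coordinate $1+(t\bmod k)$.

Such a box has measure $2^{-t}$, and its side in that coordinate has measure $2^{-\lfloor t/k\rfloor}$. So the walls at depth $t$ have total Gaussian area at most $2^{t/k}$.

Number the points in each leaf by their first coordinate. In a box whose children contain $a$ and $b$ points, combine the two numberings by $\beta_{a,b}$. The numbering at the root is an equivariant labelling, and it is locally constant off finitely many hyperplanes. Its interface has two parts.

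*Two points in one leaf have the same first coordinate.* Exactly two points change position. For a given pair and leaf, the Gaussian area of this set is at most $2^{-2h}2^{\lceil h/k\rceil}$. Summing over pairs and leaves gives a cost of at most
$$
m^2\,2^{-h}\,2^{\lceil h/k\rceil}\lesssim m^{1+1/k}.
$$

*A point $x_i$ crosses the wall of a box $B$ at depth $t$.* It moves between two leaves of $B$. Let $n'$, $n''$ and $n_B$ count the other points in these two leaves and in $B$.

At most $n'+n''$ other points are renumbered in the leaves. The merging maps change at no more than $2(h-t)$ boxes, all contained in $B$, because the number of points in $B$ stays the same. By Lemma A.3, each of these maps loses $O(\log(n_B+2))$ entries. Every entry is used by exactly one point, and a point that uses only surviving entries keeps its position. So the number of points that change position is
$$
\lesssim1+n'+n''+(h-t)\log(n_B+2).
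$$

The surface measure here is the product of Gaussian area for $x_i$ and Gaussian measure for the other points. Given $x_i$, we have $\mathbb En',\mathbb En''\le1$ and $\mathbb En_B\le2^{h-t}$. By Jensen's inequality, the mean jump is $\lesssim(h-t)^2$. Summing over $i$ and $t$ gives a cost of
$$
\lesssim m\sum_{t<h}2^{t/k}(h-t)^2\le m\,2^{h/k}\sum_{j\ge1}j^22^{-j/k}\lesssim_km^{1+1/k}.\qquad∎
$$

### A.3 Proof of Corollary 6.1

Take an $(L,\eta)$-admissible set, and let $\kappa$ be the labelling that Proposition 4.1 gives for $A_g=g\mathcal Z^0$. It is uniform on $S$, and its cost satisfies $P\le L\log\frac1{1-\eta}$. Since $\overline{\mathsf d}(S)\ge\frac12$, Lemma A.2 gives $1\le\sqrt{2\pi}\,P$.

Consider the probability densities $f_g=|S|\,\varphi\,\mathbf 1_{\{\kappa=g\}}$. Their differential entropies $\mathsf h(f_g)$ have average $\frac d2\log(2\pi e)-\log|S|$. Their total variations $|Df_g|(\mathbb R^d)$ have average at most $2P+\mathbb E|X|\le2P+\sqrt d$.

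The volume $\omega_d$ of the unit ball satisfies $\omega_d^{1/d}\ge2/\sqrt d$. The sharp $L^1$ Sobolev inequality and Jensen's inequality give
$$
|Df_g|(\mathbb R^d)\ge d\,\omega_d^{1/d}\,\|f_g\|_{d/(d-1)}\ge2\sqrt d\;e^{-\mathsf h(f_g)/d}.
$$
Average over $g$ and use Jensen's inequality again:
$$
\frac{2\,|S|^{1/d}}{\sqrt{2\pi e}}\le\frac{2P}{\sqrt d}+1\le(2+\sqrt{2\pi})P .
$$
Hence $P\ge|S|^{1/d}/10$. If $\eta\le\frac16$, then $\log\frac1{1-\eta}<\frac15$, and so $2L\ge|S|^{1/d}$. ∎

### A.4 Proof of Corollary 6.2

Let $A$ be the set in the statement. After removing a null set, $A$ is invariant and $y^*$ is equivariant at each of its points. We may assume that $\gamma(A)>0$.

For $x,x'\in A$ we have $\mathsf d_G(y^*(x),y^*(x'))\le K|x-x'|+\frac12$. Nonzero word distances are at least $1$, so $y^*$ is $2K$-Lipschitz on $A$. Thus every compact $\mathcal Z^0\subset A\cap\{y^*=e\}$ satisfies (1.1) with $L=2K$. Theorem 4.4 and inner regularity give $P^*\le2K\log(1/\gamma(A))$, which is the first claim.

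For the converse, put $\eta=8P^*/K$. By Theorem 4.4 there is a $(K,\eta)$-admissible set $\mathcal Z^0$. Let $y^*=g$ on $g\mathcal Z^0$, and let $y^*$ agree with any equivariant labelling elsewhere. Take $\mathcal Y=\ell_\infty^G$, with the embedding $g\mapsto\mathsf d_G(g,\cdot)$ and the action $(gy)_h=y_{g^{-1}h}$. The McShane extension
$$
\tilde f(x)_h:=\min_{a\in G\mathcal Z^0}\big(\mathsf d_G(y^*(a),h)+K|x-a|\big)
$$
is equivariant and $K$-Lipschitz, and it equals $y^*$ on $G\mathcal Z^0$. ∎
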